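Claude

*Autonomous unpublished manuscript*

УДК 519.21

# THE LIMIT ERROR OF THE STOCHASTIC OPTIMIZATION PROCEDURE WITH FINITE MARKOV SWITCHING OF THE DIFFERENCE FORMULA

We study the continuous Kiefer–Wolfowitz procedure in $R^d$, $d\ge2$, for strongly concave regression functions with a nonsmooth Lipschitz part. A Markov chain with $n$ states switches the coordinate frame in which the differences are taken. Under classical conditions on the gains, and for fixed $d$, the smallest attainable worst-case limit error has the exact order $n^{-2/(d-1)}$, whatever the speed of switching. The worst case is over regression functions, initial values and events of positive probability. The lower bound extends to all linear difference formulas whose stationary mean is central and has bounded total weight.

2000 *Mathematics Subject Classification:* 62L20, 60J25, 90C56.

**Introduction.** Kiefer and Wolfowitz [1] located the maximum of a regression function by central differences. Khimka and Chabanyuk [2] considered the continuous multidimensional procedure in a Markov environment. Their condition C4 says that the difference vector $\nabla_bC$ is uniformly close to the gradient of the averaged function $C$. Concavity cannot replace this condition. For example,
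$$C(u)=u_1+u_2-|2u_1+u_2|-\tfrac12|u|^2$$
has its maximum at $(-\frac15,\frac25)$, but $\nabla_bC(0,b)=(0,-b)$ for all $b>0$. Khan and Yuan [3] showed that in the plane the limit of $\nabla_bC$ at a *fixed* point is a generalized gradient. This does not help at points whose distance from a kink is of order $b$.

The known remedy is randomization. Gupal [4] shifts the differences uniformly in a cube, and Flaxman, Kalai and McMahan [5] take a uniform direction on the sphere. Rando, Molinari, Villa and Rosasco [6] draw the frame from the Haar measure and prove almost sure convergence for convex Lipschitz functions in discrete time. All these methods use a continuum of difference formulas. For smooth functions a finite cycle of directions is enough [7].

The model of [2] already contains a switching mechanism, and it may as well switch the difference formula. We ask: *how many states must it have to bring the procedure within a given distance of a nonsmooth maximum?* In fixed dimension we show that accuracy $\delta$ takes of the order of $\delta^{-(d-1)/2}$ frames. We know of no earlier estimate of this kind.

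The exponent is that of quadrature for convex functions of $d-1$ variables [8], and our upper bounds are quadrature estimates in that tradition. The lower bound does not follow from quadrature theory, for two reasons. The formula is free to approximate any smoothed gradient, or none. Also, a single fixed function must mislead the moving process for all time while $b\to0$. We obtain such a function from a convex cone whose cross-section is fitted to the projections of the nodes. The switching noise is treated by the perturbed test function method [9], as in [2].

**1. The problem and notation.** Let $x(t)$ be a uniformly ergodic Markov jump process on $(X,\mathbf X)$ with bounded intensity and stationary distribution $\pi$. Let $j(t)$ be an independent irreducible Markov chain on $\{1,\dots,n\}$ with stationary probabilities $p_j$. The pair $\zeta=(x,j)$ is uniformly ergodic. Denote its generator by $Q$, its stationary projection by $\Pi$ and its potential by $R_0$. The operators $Q$ and $R_0$ are bounded in the supremum norm, and $QR_0=\Pi-\mathrm{Id}$ [9].

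A *difference formula* is a finitely supported $R^d$-valued measure $\nu$ on the unit ball with total mass zero. It acts by
$$\nabla_b^\nu C(u)=\frac1b\int C(u+bz)\,\nu(dz).$$
In state $j$ a formula $\mu_j$ is used, so the procedure is
$$du^\varepsilon(t)=a(t)\,\nabla_{b(t)}^{\mu_{j(t/\varepsilon)}}C\big(u^\varepsilon(t),x(t/\varepsilon)\big)\,dt,\qquad \varepsilon>0. \tag{1}$$
Write the mean formula as $\mu=\sum_jp_j\mu_j=\sum_{k=1}^Nc_k\delta_{z_k}$. We always assume that it is *central and normalized*:
$$\mu(-B)=-\mu(B)\ \text{ for all sets }B,\qquad \sum_kc_kz_k^{\mathsf T}=\mathrm{Id}. \tag{2}$$
Then $\mu$ differentiates quadratic polynomials exactly. Its *total weight* is $A=\sum_k|c_k|$. Taking the trace in (2) gives $A\ge d$.

The main example is the formula of [2] in the frame of an orthogonal matrix $O$:
$$\mu_O=\frac12\sum_{i=1}^dOe_i\,(\delta_{Oe_i}-\delta_{-Oe_i}). \tag{3}$$
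For $n$ such frames, $A=d$ and $N\le2dn$. The procedure of [2] is the case $n=1$, $O=\mathrm{Id}$.

We use the following conditions.

*C1:* $C(u,x)=-\frac12|u|^2-f(u,x)$, where $f$ is measurable, $f(0,\cdot)$ is bounded, and $|f(u,x)-f(u',x)|\le|u-u'|$.

*C2:* the average $f(u)=\int_X\pi(dx)f(u,x)$ is convex.

*C3:* $a,b$ are positive $C^1$ functions, $b$ and $a/b$ are nonincreasing, $b\to0$, $|b'|\le K_0a$ for some constant $K_0$, and
$$\int_0^\infty a\,dt=\infty,\qquad\int_0^\infty\frac{a^2}{b^2}\,dt<\infty.$$

Condition C3 holds for $a=(1+t)^{-1}$, $b=(1+t)^{-q}$, $0<q<\frac12$. The unit constants in C1 are only a choice of scale. The averaged function $C(u)=-\frac12|u|^2-f(u)$ has a unique maximum point $u_0$, characterized by $-u_0\in\partial f(u_0)$. The right side of (1) is Lipschitz in $u$, so solutions are unique and global. The averaged field is
$$\Phi_b(u)=\nabla_b^\mu C(u)=-u-\nabla_b^\mu f(u).$$

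The *limit error* $\mathcal E$ of (1) is the least $\delta\in[0,\infty]$ such that
$$P\Big\{\limsup_{t\to\infty}|u^\varepsilon(t)-u_0|\le\delta\Big\}=1$$
for all regression functions satisfying C1, C2 and all initial values $u^\varepsilon(0)$.

**2. The limit error of the procedure.**

**Theorem 1.** *Let $d\ge2$, let (2) and C3 hold, and put*
$$\delta_*=2^{-13}A^{-3}(4AN)^{-2/(d-1)}.$$
*There is a regression function satisfying C1, C2, independent of $x$ and determined by $\mu$ alone, for which the event*
$$\liminf_{t\to\infty}|u^\varepsilon(t)-u_0|\ge\delta_* \tag{4}$$
*has the following properties for every $\varepsilon>0$.*

*(a) There are nonempty open sets $U(t_0)$ such that, for the procedure started in $U(t_0)$ at time $t_0$, the probability of (4) tends to $1$ as $t_0\to\infty$, uniformly in the initial data.*

*(b) For some initial value at time $0$ the probability of (4) is positive. Hence $\mathcal E\ge\delta_*$.*

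**Theorem 2.** *Let $d\ge2$, $\varepsilon>0$, and let C3 hold.*

*(a) For every $n\ge1$ there are at most $n$ frames (3) and probabilities $p_j$ such that, for every chain with these stationary probabilities,*
$$\mathcal E\le K_d\,n^{-2/(d-1)},$$
*where $K_d$ depends only on $d$.*

*(b) Let $n=m^{d-1}$ and $\lambda=d^{-1/2}$. Let $g_1,\dots,g_n$ be the centres of the $n$ equal subcubes of $[-\lambda,\lambda]^{d-1}$, and let $g_j^i\in R^d$ be $g_j$ with a zero inserted in place $i$. For*
$$\mu_j=\frac1{2\lambda}\sum_{i=1}^de_i\big(\delta_{g_j^i+\lambda e_i}-\delta_{g_j^i-\lambda e_i}\big),\qquad p_j=\frac1n,$$
*we have $\mathcal E\le\frac14d^{3/2}n^{-2/(d-1)}$.*

The formulas in (b) are a grid version of Gupal's scheme, with $A=d^{3/2}$ and $N=2dn$. For frames the two theorems give the answer to our question.

**Corollary.** *Under C3, for $d\ge2$ and every $\varepsilon>0$, the infimum $\mathcal E_n$ of the limit error over all chains switching at most $n$ frames satisfies*
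$$2^{-13}d^{-3}(8d^2n)^{-2/(d-1)}\le\mathcal E_n\le K_d\,n^{-2/(d-1)}.$$

Thus the order is $n^{-2}$ in the plane and $n^{-1}$ in space. For $d>5$ it is worse than the Monte Carlo order $n^{-1/2}$. An error below $2^{-15}d^{-3}$ already requires at least $2^{d-1}/(8d^2)$ frames.

We first remove the switching noise and then study the mean formula.

**3. The properties of the procedure and of the mean formula.** From now on we write $u(t)$ for $u^\varepsilon(t)$.

**Lemma 1.** *Assume C1 and C3. Fix $R>0$, start (1) at time $t_0$ with $|u(t_0)|<R$, and let $t_R$ be the first time at which $|u|=R$. There is a continuous process $J(t)$, with $J(t_0)=0$, such that*
$$du=a\,\Phi_b(u)\,dt+b\,dJ\quad\text{on }[t_0,t_R). \tag{5}$$
*It converges almost surely as $t\to\infty$. Moreover $\mathsf E\sup_t|J(t)|\to0$ as $t_0\to\infty$, uniformly in the initial data.*

*Proof.* Put $\gamma=a/b$ and, for $\zeta=(x,j)$,
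$$H(t,\zeta)=\nabla_{b(t)}^{\mu_j}C(u(t),x)-\Phi_{b(t)}(u(t)),\qquad J(t)=\int_{t_0}^{t\wedge t_R}\gamma(s)H(s,\zeta(s/\varepsilon))\,ds.$$
Then (5) holds. Also $\Pi H(t,\cdot)=0$, because the stationary distribution of $\zeta$ is a product.

In this proof $K$ denotes constants independent of $t_0$ and of the initial data. For $|u|\le R$ each $\nabla_b^{\mu_j}C(u,x)$ is bounded by $K$ and has local Lipschitz constant $K/b$ in $u$ and in $b$. Before $t_R$ we have $|u'|+|b'|\le Ka$. So for fixed $\zeta$ the function $H(\cdot,\zeta)$ is bounded by $K$ and varies at rate at most $K\gamma$. The same is true of $W=R_0H$, and $QW=-H$.

Apply Dynkin's formula to the perturbation $\varepsilon\gamma W$. For $t\le t_R$,
$$\varepsilon\gamma(s)W(s,\zeta(s/\varepsilon))\Big|_{s=t_0}^{s=t}=-J(t)+B(t)+M(t).$$
Here $B$ has total variation at most $K\int_{t_0}^\infty(|\gamma'|+\gamma^2)\,ds$. The process $M$ is the compensated sum of the jumps, a martingale with $\mathsf E|M|^2\le K\int_{t_0}^\infty\gamma^2\,ds$. Since $\gamma$ decreases to zero and is square integrable, the martingale convergence theorem and Doob's inequality prove the lemma. □

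Let $J_*$ be a vector that is constant in time, though it may depend on the path. Put $\tilde u=u-b(J-J_*)$. By (5), $\tilde u'=a\Phi_b(u)-b'(J-J_*)$. The Lipschitz constant of $\Phi_b$ is at most $1+A/b$. Hence $\tilde u$ is of class $C^1$ on $[t_0,t_R)$, and
$$\tilde u'=a\,[\Phi_b(\tilde u)+e],\qquad|e|\le\big(b(0)+A+K_0\big)|J-J_*|. \tag{6}$$

The next lemma shows that a function which is constant along a suitable direction $\theta$ can imitate, on the nodes, a linear function of $\theta\cdot z$. Given a unit vector $\theta$, write $z_k=s_k\theta+y_k$ with $y_k\perp\theta$. Put
$$r^2=\frac1{8A}(4AN)^{-2/(d-1)}.$$

**Lemma 2.** *There are a unit vector $\theta$ and a $2r$-Lipschitz function $\chi$ on $\theta^\perp$ such that $|\chi|\le r^2$, the function $\frac12|v|^2+\chi(v)$ is convex, and*
$$\sum_k(\theta\cdot c_k)\,\chi(y_k)\le-\frac{r^2}2. \tag{7}$$

*Proof.* For any $\theta$ define
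$$\chi(v)=\max\Big\{-r^2,\ \max_{l}\big(-r^2s_l-\tfrac12|v-y_l|^2\big)\Big\}.$$
Clearly $|\chi|\le r^2$, and $\frac12|v|^2+\chi$ is a maximum of convex functions. The term with index $l$ is at least $-r^2$ only where $|v-y_l|\le2r$. This gives the Lipschitz bound. Further,
$$0\le\chi(y_k)+r^2s_k\le2r^2.$$

Let $\alpha=1/(4A)$. Call $k$ *bad* if $\chi(y_k)+r^2s_k>\alpha r^2$. In that case some $l$ satisfies
$$r^2(s_k-s_l)-\tfrac12|y_k-y_l|^2>\alpha r^2.$$
Therefore $s_k-s_l>\alpha$, and
$$|y_k-y_l|^2<2r^2(s_k-s_l)\le\frac{2r^2}\alpha|z_k-z_l|^2.$$
So $\theta$ makes an acute angle with $z_k-z_l$ whose sine is less than
$$t=(2r^2/\alpha)^{1/2}=(4AN)^{-1/(d-1)}.$$

Choose $\theta$ uniformly on the sphere. Such a cap has probability at most $t^{d-1}/2$, as one sees by substituting $\sin\psi=t\sin\psi'$ in $\int\sin^{d-2}\psi\,d\psi$. Thus each $k$ is bad with probability at most $Nt^{d-1}/2=1/(8A)$. Consequently, for some $\theta$,
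$$\sum_{k\text{ bad}}|c_k|\le\frac18.$$
By (2), $\sum_k(\theta\cdot c_k)s_k=1$. For this $\theta$ the left side of (7) is therefore at most
$$-r^2+\alpha Ar^2+\frac{2r^2}8=-\frac{r^2}2.\qquad\square$$

We now turn this false slope into a barrier which is present at every small scale $b$. Write $u=s\theta+y$ with $y\perp\theta$.

**Lemma 3.** *There are a convex $1$-Lipschitz function $f$ and numbers $\eta,\rho,\beta\in(0,1)$, $b_1\in(0,\eta)$ with the following properties. The maximum point of $-\frac12|u|^2-f(u)$ satisfies $\theta\cdot u_0\le-\delta_*$. For $b\le b_1$, on the boundary of the truncated cone*
$$G_b=\{u:\ b/\eta\le s\le1,\ |y|\le\rho\eta s\}$$
*the averaged field satisfies*
$$\begin{aligned}
\theta\cdot\Phi_b&\ge\beta&&\text{if }s=b/\eta,\\
\theta\cdot\Phi_b&\le-\beta&&\text{if }s=1,\\
\big(y/|y|-\rho\eta\theta\big)\cdot\Phi_b&\le-\beta&&\text{if }|y|=\rho\eta s.
\end{aligned} \tag{8}$$

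*Proof.* Put
$$\kappa=\frac1{64A^2},\qquad\rho=4\kappa rA,\qquad\ell=\frac{\kappa r^2}4=4\delta_*,\qquad g(v)=\tfrac12|v|^2+\kappa\chi(v).$$
Note that $A\ge2$, so $r\le\frac14$, $\kappa\le2^{-8}$ and $\rho<1$. The function $g$ is convex on $\theta^\perp$, and $|q-v|\le2\kappa r$ for $q\in\partial g(v)$. Hence, for $|v|\le2$ and such $q$,
$$|q|\le2.01,\qquad|g(v)-q\cdot v|\le3.$$

For small $\eta>0$ define
$$h(s,y)=\sup\big\{q\cdot y+\eta s\,(g(v)-q\cdot v):\ |v|\le2,\ q\in\partial g(v)\big\}.$$
This function is convex and positively homogeneous. It satisfies
$$|h(s,y)-h(s',y)|\le3\eta|s-s'|,\qquad h(s,y)=\eta s\,g\Big(\frac y{\eta s}\Big)\ \text{ for }s>0,\ |y|\le2\eta s. \tag{9}$$

Let $f(u)=\frac13\big(h(s,y)+\ell s\big)$, and require $\eta\le\ell/12$. Then $f$ is convex and $1$-Lipschitz. The $\theta$-component of each of its subgradients is at least $(\ell-3\eta)/3\ge\ell/4$. Since $-u_0\in\partial f(u_0)$, we get $\theta\cdot u_0\le-\ell/4=-\delta_*$.

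For $u\in G_b$ put
$$w=\frac{\eta s}b\ge1,\qquad v=\frac y{\eta s},\qquad\text{so that }|v|\le\rho.$$
As $|v+y_k/w|\le2$, homogeneity and (9) give
$$\big|b^{-1}h(u+bz_k)-w\,g(v+y_k/w)\big|\le3\eta.$$
By (2), $\sum_kc_k\,\frac w2|v+y_k/w|^2=v$. Therefore
$$\Phi_b(u)=-u-\tfrac13\big(v+Y(w,v)+\ell\theta\big)+\mathcal R,\qquad|\mathcal R|\le A\eta, \tag{10}$$
where
$$Y(w,v)=\kappa w\sum_kc_k\,\chi(v+y_k/w).$$

Since $\sum_kc_k=0$, we may subtract $\chi(v)$ in each term of $Y$. This gives
$$|Y(w,v)|\le2\kappa rA=\rho/2.$$
At $w=1$, inequality (7) and the Lipschitz bound for $\chi$ give
$$\theta\cdot Y(1,v)\le-\frac{\kappa r^2}2+2\kappa rA\rho=-\frac{3\kappa r^2}8=-\frac{3\ell}2.$$

We apply (10) on the three parts of the boundary.

- If $s=b/\eta$, then $w=1$ and $\theta\cdot\Phi_b\ge\ell/6-b/\eta-A\eta$.
- If $s=1$, then $\theta\cdot\Phi_b\le-1+\rho/6+A\eta$.
- If $|y|=\rho\eta s$, the vector $\mathbf n=y/|y|-\rho\eta\theta$ satisfies $\mathbf n\cdot u=0$, $\mathbf n\cdot v=\rho$ and $|\mathbf n|\le1+\eta$. Hence
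$$\mathbf n\cdot\Phi_b\le-\tfrac13\big(\rho-(1+\eta)\rho/2-\ell\eta\big)+2A\eta=-\rho/6+O(\eta).$$

Choosing first $\eta$ and then $b_1$ small enough yields (8). □

For a convex body $D$ in the unit ball, let $f_b^D(u)$ be the mean of $f(u+bz)$ over $z\in D$.

**Lemma 4.** *Let $m\ge1$. The following bounds hold simultaneously for all convex $1$-Lipschitz $f$, all $u$ and all $b>0$.*

*(a) If $D$ is the unit ball, there is a mixture $\mu$ of at most $3d^3m^{d-1}$ formulas (3) such that $|\nabla_b^\mu f(u)-\nabla f_b^D(u)|\le K_d'm^{-2}$.*

*(b) If $D=[-\lambda,\lambda]^d$, the mean formula of Theorem 2(b) satisfies $|\nabla_b^\mu f(u)-\nabla f_b^D(u)|\le\frac14d^{3/2}m^{-2}$.*

*Proof.* Put $\varphi(z)=(f(u+bz)-f(u))/b$. This function is convex and $1$-Lipschitz, and $\varphi(0)=0$.

(a) Let $\sigma$ be the uniform probability on the sphere, and let $\nu_O$ be the uniform probability on the $2d$ points $\pm Oe_i$. Then
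$$\nabla_b^{\mu_O}f(u)=d\int\varphi(\omega)\,\omega\,\nu_O(d\omega),\qquad\nabla f_b^D(u)=d\int\varphi(\omega)\,\omega\,\sigma(d\omega),$$
the second identity by the divergence theorem.

Divide each face of $[-1,1]^d$ into $m^{d-1}$ cubes of side $2/m$ and project them radially onto the sphere. Assigning common boundaries arbitrarily, we get a partition into cells $S$ with $\sigma(S)\le K_d''m^{1-d}$.

The Haar mean of $\nu_O$ is $\sigma$. The mean of a bounded random vector lies in the convex hull of its values. So Carathéodory's theorem gives a mixture $\nu=\sum_jp_j\nu_{O_j}$ of at most $2d^3m^{d-1}+1$ frames such that
$$\int_S\omega\omega^{\mathsf T}\,d\nu=\int_S\omega\omega^{\mathsf T}\,d\sigma\quad\text{for every cell }S. \tag{11}$$
Taking traces, $\nu(S)=\sigma(S)$. The mixture does not depend on $f$.

For $|\omega|=1$ and $q\in\partial\varphi(\omega)$, the number $c=2+\varphi(\omega)-q\cdot\omega$ lies in $[0,2]$. The linear function $z\mapsto(q+c\omega)\cdot z$ equals $\varphi+2$ at $\omega$. At any other unit vector $\omega'$ it is at most $q\cdot\omega'+c\le\varphi(\omega')+2$. Let $F$ be the supremum of these linear functions. It is convex, positively homogeneous and $3$-Lipschitz, and $F=\varphi+2$ on the sphere.

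Let $z_S$ be the centre of the cube that projects onto $S$, and take $q_S\in\partial F(z_S)$. Both $\nu$ and $\sigma$ are symmetric, so (11) gives
$$\Big|\int\varphi\,\omega\,d(\nu-\sigma)\Big|=\Big|\sum_S\int_S(F(\omega)-q_S\cdot\omega)\,\omega\,d(\nu-\sigma)\Big|\le2\sum_S\sigma(S)\sup_{\omega\in S}\big(F(\omega)-q_S\cdot\omega\big). \tag{12}$$

The function $F(z)-q_S\cdot z$ is nonnegative, convex and homogeneous, and it vanishes at $z_S$. Put $L=2d/m$. The cube with centre $z_S$ lies in the convex hull of the points $z_S\pm Le_l$, where $e_l$ runs over the directions of its face. Its points have norm at least $1$. Hence the supremum in (12) is at most
$$\sum_l\big[F(z_S+Le_l)-2F(z_S)+F(z_S-Le_l)\big].$$
The step $L$ equals $d$ grid spacings. Along a grid line in direction $e_l$ the brackets therefore telescope, and their sum is at most $2d\cdot3L=12d^2/m$. There are $2d(d-1)m^{d-2}$ grid lines. So (12) is at most a constant depending on $d$ times $m^{1-d}m^{d-3}=m^{-2}$.

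(b) The $i$-th component of $\nabla f_b^D(u)$ is the difference of the means of $\varphi$ over the faces $z_i=\pm\lambda$ of $D$, divided by $2\lambda$. The formula replaces these means by midpoint sums.

For a convex function $\psi$ on an interval of length $\Delta$, the integral exceeds the midpoint rule by an amount between $0$ and $\Delta^2/8$ times the increase of $\psi'$. Take $\Delta=2\lambda/m$ and sum over the $m$ intervals. The mean of a convex $1$-Lipschitz function over $[-\lambda,\lambda]$ then exceeds its midpoint average by an amount in $[0,\lambda/(2m^2)]$.

Applying this to one coordinate at a time, the error on each face lies in $[0,(d-1)\lambda/(2m^2)]$. So each of the $d$ components has error at most $(d-1)/(4m^2)$. □

**4. Proof of the theorems.**

*Proof of Theorem 1.* Take $C(u,x)=-\frac12|u|^2-f(u)$ with $f$ from Lemma 3. Let $t_0$ be so large that $b(t_0)\le b_1$, and let $U(t_0)$ be the interior of $G_{b(t_0)}$. Apply Lemma 1 with $R=3$, and use (6) with $J_*=0$.

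Fix $\epsilon_0\in(0,1)$ such that $(b(0)+A+K_0)\epsilon_0\le\beta/4$. By Lemma 1, the event $\{\sup_t|J|\le\epsilon_0\}$ has probability tending to $1$ as $t_0\to\infty$, uniformly in the initial data. We work on this event. Then $|e|\le\beta/4$ in (6).

Write $\tilde u=\tilde s\theta+\tilde y$. The three functions
$$b(t)/\eta-\tilde s,\qquad\tilde s-1,\qquad|\tilde y|-\rho\eta\tilde s$$
are negative at $t_0$. Suppose that there is a first time before $t_R$ at which one of them vanishes. By (6), (8) and $b'\le0$, its derivative at that time is strictly negative, which is impossible.

Hence $\tilde u(t)\in G_{b(t)}$ before $t_R$. This gives $|u|\le\sqrt2+1<3$, so $t_R=\infty$. Since $\tilde s>0$ and $u-\tilde u=bJ\to0$, we obtain
$$\liminf_{t\to\infty}\theta\cdot u(t)\ge0.$$
Together with $\theta\cdot u_0\le-\delta_*$, this proves (4), and so (a).

For (b), fix $t_0$ for which the probability in (a) is at least $\frac12$ for all initial data. For each path of $\zeta$, the solution map $u(0)\mapsto u(t_0)$ is a homeomorphism of $R^d$. The preimage of $U(t_0)$ is thus open and nonempty, and it contains a rational point. There are only countably many rational points, so one of them is carried into $U(t_0)$ with positive probability. The Markov property at time $t_0$ proves (b). □

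*Proof of Theorem 2.* Both families satisfy (2). Let $D$ be the body and $\delta$ the bound given by Lemma 4 for the family in question.

In both families every single $\mu_j$ differentiates $\frac12|u|^2$ exactly. So (1) has the form $u'=a(t)(-u+\xi(t))$ with $|\xi|\le d^{3/2}$. The solution is therefore bounded by a nonrandom constant, and $t_R=\infty$ for large $R$. Use (6) with $J_*=\lim_{t\to\infty}J(t)$. Then $e\to0$ and $u-\tilde u\to0$ almost surely.

The function $f_b^D$ is convex, $|f_b^D-f|\le b$, and $-u_0\in\partial f(u_0)$. Hence
$$(u-u_0)\cdot\nabla f_b^D(u)\ge f(u)-f(u_0)-2b\ge-u_0\cdot(u-u_0)-2b.$$
By Lemma 4,
$$(u-u_0)\cdot\Phi_b(u)\le-|u-u_0|^2+\delta|u-u_0|+2b.$$
For the Lyapunov function $V=|\tilde u-u_0|^2$, equation (6) now gives
$$V'\le2a\big[-V+(\delta+|e|)\sqrt V+2b\big].$$
Fix $\delta'>\delta$. For large $t$ the bracket is below a negative constant whenever $\sqrt V\ge\delta'$. Since $\int_0^\infty a\,dt=\infty$, it follows that $\limsup\sqrt V\le\delta'$. Thus $\mathcal E\le\delta$, which proves (b).

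For (a) with $n\ge3d^3$, take $m=\lfloor(n/(3d^3))^{1/(d-1)}\rfloor$. For $n<3d^3$, use a single frame. Then $|\nabla_b^\mu f-\nabla f_b^D|\le d+1$, the same argument gives $\mathcal E\le d+1$, and we enlarge $K_d$. □

The Corollary follows from Theorem 2(a) and from Theorem 1 with $A=d$, $N\le2dn$.

*Remark.* The constant in Theorem 1 decreases with $A$. We do not know whether formulas whose total weight grows with $N$ can improve the order $N^{-2/(d-1)}$. We also do not claim that the dependence of the constants on $d$ is optimal.
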